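# Generic Smooth Chaotic Systems Admit No Bounded Polynomial Lifting with a Hölder Encoder or Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial lifting yields exact finite-dimensional models of systems whose nonlinearities are known and differential-algebraic. When the nonlinearities are unknown, the lifted coordinates and the map back to the state are learned, in the expectation that an exact polynomial model exists in some coordinates. We prove that this expectation fails for generic chaotic systems under a mild regularity condition. For a residual set of $C^\infty$ vector fields, a Hölder output that is reproduced by a Hölder readout of a polynomial system on a compact set is constant on the support of every ergodic measure of positive entropy. The dimension and degree of the polynomial system are arbitrary, and no hyperbolicity is assumed. The Hölder condition is nearly sharp: a continuous readout of a four-dimensional polynomial system always suffices, and on hyperbolic basic sets its modulus of continuity can be $r^{c/(\log\log(1/r))^2}$. For injective Hölder encoders on basic sets, we also bound the size of the lifted model from below and obtain real-analytic systems with no such encoder.

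## 1 Introduction

Adding suitable functions of the state as new variables turns many nonlinear systems into polynomial ones (Ohtsuka, 2005; Kramer and Pogudin, 2025), which makes them accessible to sum-of-squares analysis (Papachristodoulou and Prajna, 2005). Itani and Faulwasser (2026) recently showed how to learn sparse lifted models from data. They stress that polynomial liftings, in contrast to Koopman and Carleman embeddings, are exact in finite dimension. Their construction requires known differential-algebraic *generators* in which the vector field is polynomial.

When no generators are known, the coordinates are learned together with the model. Autoencoders have been combined with sparse regression (Champion et al., 2019) and with quadratic latent dynamics (Goyal and Benner, 2024), and latent ODEs pass a hidden trajectory through a learned readout (Chen et al., 2018). Goyal and Benner motivate their method by the principle that smooth systems become exactly quadratic in suitable coordinates. This is a theorem for systems built from elementary functions. We ask whether it holds for general smooth systems once the encoder and the decoder may be nonlinear.

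The known obstructions do not answer this question. Those of Ohtsuka (2005) require a rational readout. Those of Kvalheim and Arathoon (2023) and Liu et al. (2025) concern linear lifted dynamics, or lifted dynamics with closed basins, whereas polynomial systems can be multistable and chaotic. Counting parameters does not answer it either, because the encoder can absorb infinitely many of them. For example, every smooth system is exactly linear in suitable smooth coordinates on the basin of a nonresonant hyperbolic sink (Kvalheim and Revzen, 2021). Moreover, a single polynomial system with unbounded states tracks every continuous signal with vanishing error (Bournez and Pouly, 2020).

We show that chaos is an obstruction. For a generic smooth system, no nonconstant Hölder output on the support of an ergodic measure of positive entropy is a Hölder readout of a bounded polynomial system (Theorem 1). This covers neural networks with Lipschitz activations, in every lifted dimension. Consequently, the training loss has a positive lower bound on each bounded class of models that excludes collapse to a constant (Corollary 2). Readouts slightly less regular than Hölder escape the obstruction (Proposition 1). On basic sets, injective Hölder encoders also cannot make certain polynomial models sparser by more than a constant factor (Theorem 2).

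The proof changes the speed of the system at random and estimates in two ways how much a lifted model reveals about that speed. Its main tool is the reparametrization theory of Yomdin (1987) and Gromov (1987), as applied to entropy by Newhouse (1989) and Buzzi (1997). Bounding mutual information by covering numbers follows Yang and Barron (1999). Proposition 1 builds on the symbolic extensions of Boyle et al. (2002).

Section 2 defines lifted models, and Section 3 states the obstruction. Section 4 treats regularity and model size, Section 5 applies the results to the Lorenz system, and Section 6 concludes. All longer proofs are in Appendix A.

**Notation.** The Euclidean norm is $|\cdot|$, and $B_R$ is the closed ball of radius $R$ about the origin. For $R\in\mathbb N$, $\mathcal H_R$ is the set of real functions $g$ on a Euclidean space with $|g|\le R$ and $|g(x)-g(x')|\le R|x-x'|^{1/R}$. It is compact under locally uniform convergence, and every Hölder function on a compact set extends to a member of some $\mathcal H_R$. The number of nonzero coefficients of a polynomial vector field $F$ is $\|F\|_0$. Shannon entropy and mutual information are denoted by $H$ and $I$. Constants $C$ may change from line to line.

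## 2 Problem formulation

Let $\mathcal X\subseteq\mathbb R^n$ be open, and let $\varphi_t$ be the flow of
$$\dot x=f(x),\qquad f\in C^\infty(\mathcal X,\mathbb R^n).\tag{1}$$
The space of vector fields carries the topology of locally uniform convergence of all derivatives. A subset is *residual* if its complement lies in a countable union of closed nowhere dense sets. We compare (1) with a *lifted system*
$$\dot z=F(z),\qquad z\in\mathbb R^{\tilde n},\tag{2}$$
where $F$ is polynomial and has flow $\Phi_t$.

**Definition 1 (Lifted model).** Let $\Lambda\subset\mathcal X$ be compact and forward invariant, and let $g:\Lambda\to\mathbb R^{n_y}$ be a continuous output. A *lifted model* of $g$ consists of a system (2), a compact set $\Gamma\subset\Lambda\times\mathbb R^{\tilde n}$, and a continuous readout $\pi$, such that $\Gamma$ projects onto $\Lambda$, is forward invariant under $\varphi_t\times\Phi_t$, and
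$$g(x)=\pi(z)\qquad\text{for all }(x,z)\in\Gamma .$$
The model is *Hölder* if $g$ and $\pi$ are Hölder continuous on the two projections of $\Gamma$. □

Thus every initial state has at least one lifted initial state that produces the same output. The definition includes three common settings.

- An *encoder* is a continuous map $\Psi:\Lambda\to\mathbb R^{\tilde n}$ that sends solutions of (1) to solutions of (2). Here $\Gamma$ is the graph of $\Psi$, $g=\Psi$, and $\pi$ is the identity.
- A *decoder* is a continuous map $\pi$ from a compact forward invariant set of (2) onto $\Lambda$ that sends solutions to solutions. Here $g$ is the identity, and no encoder need exist.
- Two precompact trajectories with $g(x(t))-\pi(z(t))\to0$ give a lifted model on the $\omega$-limit set of $x(\cdot)$. Here $\Gamma$ is their joint $\omega$-limit set.

The inverse of an injective encoder is a decoder. On compact forward invariant subsets of their domains, the liftings of Itani and Faulwasser (2026) are analytic encoders with linear decoders.

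**Chaos.** A *chaotic measure* is an ergodic invariant probability measure with compact support in $\mathcal X$ and positive Kolmogorov–Sinai entropy. By the variational principle, $\Lambda$ carries one exactly when its topological entropy is positive. A *basic set* is a compact, transitive, locally maximal hyperbolic set without equilibria that is not a single orbit, such as a horseshoe. Basic sets have positive entropy. For $n\ge3$, the systems that have one form a nonempty open set.

**Random time changes.** For $\rho>0$, the fields $f$ and $f/\rho$ have the same orbits. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $B_{\sqrt n}$ and vanishes outside $B_{2\sqrt n}$. Define
$$\rho_a(x)=1+\lambda\sum_{j\ge1}2^{-j^2}\sum_{q\in\mathbb Z^n}a_{j,q}\,\chi(2^jx-q),\tag{3}$$
where the $a_{j,q}$ are independent and uniform on $[-1,1]$. We take $\lambda>0$ so small that $1/2\le\rho_a\le3/2$. Each derivative of $\rho_a-1$ is $O(\lambda)$, uniformly in $a$ and $x$.

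**Problem statement.** Decide whether a typical smooth chaotic system has a Hölder lifted model of its state, or of any nonconstant output, when $\tilde n$ and the degree of $F$ are unrestricted.

## 3 Lifted models of generic chaotic systems

**Theorem 1 (No Hölder lifted model).** There is a residual set $\mathcal R\subset C^\infty(\mathcal X,\mathbb R^n)$ with the following property. If $f\in\mathcal R$ and an output $g$ on a compact forward invariant set $\Lambda$ has a Hölder lifted model, then $g$ is constant on the support of every chaotic measure on $\Lambda$. Moreover, for every smooth $f$, the field $f/\rho_a$ belongs to $\mathcal R$ almost surely. □

The set $\Lambda$, the measure, and the output may all depend on $f$. The obstruction therefore cannot be avoided by modeling only a chaotic part of an attractor, or only one measured quantity. Some genericity is necessary, since polynomial vector fields are dense.

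Taking $g=\Psi$ and then $g=\mathrm{id}$ gives the following.

**Corollary 1 (Encoders and decoders).** Let $f\in\mathcal R$. Every Hölder encoder on $\Lambda$ is constant on the support of each chaotic measure on $\Lambda$. If $\Lambda$ has positive topological entropy, then it has no injective Hölder encoder and no Hölder decoder. □

**Remark 1 (Other model classes).** The proof uses only that the admissible $F$ form countably many smooth families, each with finitely many parameters. Theorem 1 holds for any such class, with $\mathcal R$ depending on the class. Neural ODEs with a fixed smooth activation are an example. □

Exact nonexistence also restricts approximate models, as in the linear theory of Liu et al. (2025). Let $\mathcal P_R$ be the set of polynomial vector fields whose dimension, degree, and absolute coefficients are at most $R$.

**Corollary 2 (Positive training loss).** Let $f\in\mathcal R$, let $\mu$ be a chaotic measure, and let $x(\cdot)$ be a precompact trajectory whose time averages converge to $\mu$. For every $R$ there are $e_0,T_0>0$ such that the following holds for all $F\in\mathcal P_R$.

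(i) Every $C^1$ map $\Psi$ with components in $\mathcal H_R$ and $\operatorname{Var}_\mu\Psi\ge1/R$ satisfies
$$\int|D\Psi\,f-F\circ\Psi|^2\,d\mu\ge e_0 .$$

(ii) For all $T\ge T_0$, all solutions $z:[0,T]\to B_R$ of (2), and all $g,\pi\in\mathcal H_R$ with $\operatorname{Var}_\mu g\ge1/R$,
$$\frac1T\int_0^T|g(x(t))-\pi(z(t))|^2\,dt\ge e_0 .\qquad□$$

Even with unlimited noise-free data, these losses can tend to zero only if the model collapses or leaves every bounded class.

## 4 Regularity and size of lifted models

**Regularity of the readout.** Theorem 1 becomes false if the Hölder condition is weakened slightly.

**Proposition 1 (Decoders just below Hölder regularity).** Let $f$ be smooth and let $\Lambda$ be compact and invariant. Then $\Lambda$ has a continuous decoder $\pi$ from a polynomial system on $\mathbb R^4$. If $\Lambda$ is a basic set, then $\pi$ can be chosen such that, for some $c>0$,
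$$|\pi(z)-\pi(z')|\le r^{\,c/(\log\log(1/r))^2}$$
whenever $r=|z-z'|>0$ is sufficiently small. □

**Size of the lifted system.** Call $\tilde n+\|F\|_0$ the *size* of (2). Sparse autoencoders search for coordinates in which this number is small. The next result limits what they can achieve. We write $\oint_O\rho$ for the time integral of $\rho$ over one period of a periodic orbit $O$ of $f$. It is the period of $O$ under $f/\rho$.

**Theorem 2 (Lower bound on the size).** Let $\Lambda$ be a basic set of a smooth field $f$, and let $M\in\mathbb N$.

(i) Let $O_1,\dots,O_M\subset\Lambda$ be periodic orbits. Let $\rho_b(x)$ be smooth and positive for $x$ near $\Lambda$ and $b$ in an open set $U\subseteq\mathbb R^M$. Suppose that $b\mapsto(\oint_{O_i}\rho_b)_{i=1}^M$ has a nonsingular Jacobian on $U$. Then, for almost every $b\in U$, every injective Hölder encoder of $f/\rho_b$ on $\Lambda$ has a lifted system of size at least $M$.

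(ii) If $f$ is polynomial, there is a polynomial $p$, arbitrarily close to one, such that the smallest size over all injective Hölder encoders of $pf$ on $\Lambda$ lies between $M$ and $n+(M+1)\|f\|_0$.

(iii) There is an entire function $\rho$, positive on $\mathbb R^n$ and arbitrarily close to one, such that $f/\rho$ has no injective Hölder encoder on $\Lambda$. □

Closeness refers to the topology of Section 2. By (iii), analyticity cannot replace the differential-algebraic assumption behind polynomial lifting.

## 5 Example: Lorenz system

**Setup.** Let
$$f(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big),$$
so that $\|f\|_0=7$. The Lorenz attractor is the support of a chaotic measure and contains basic sets (Tucker, 2002; Araújo and Pacifico, 2010). Both properties persist under time changes.

**Results.** The field $f/\rho_a$ from (3) has exactly the orbits of this quadratic system and can be arbitrarily close to it. Nevertheless, almost surely no nonconstant output on its attractor has a Hölder lifted model. In particular, along a trajectory that is dense in the attractor, the signal $x_1(t)$ is not asymptotic to a Hölder function of any bounded solution of any polynomial ODE.

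Theorem 2(ii) gives polynomial systems with the Lorenz orbits whose original description has size at most $7M+10$. No injective Hölder encoder on the attractor reduces this size below $M$.

## 6 Conclusion

For generic smooth systems, bounded polynomial models with Hölder encoders or readouts cannot represent chaotic dynamics exactly in any dimension. Structural assumptions such as differential-algebraic generators therefore cannot be replaced by learning the coordinates. Two questions remain open. We do not know whether generic chaotic systems have injective encoders for which neither the encoder nor its inverse is Hölder. We also do not know whether Theorem 1 holds in the real-analytic class, where we have treated only injective encoders on basic sets.

## Appendix A. Proofs

### A.1 Auxiliary results

We use the following known facts about entropy.

- **(E1)** Entropy is jointly upper semicontinuous in a $C^\infty$ diffeomorphism of a compact manifold and its invariant measure (Newhouse, 1989; see Buzzi et al., 2022, Section 1.6). Flows of compactly supported fields on $\mathbb R^n$ are viewed on the sphere.
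- **(E2)** The entropy of a mixture of invariant measures is the average of their entropies. An $L$-Lipschitz map of a compact subset of $\mathbb R^n$, with $L\ge1$, has entropy at most $n\log L$ (Walters, 1982, Chapters 7 and 8).
- **(E3)** If $\mu$ is invariant for $f/\rho$ and has positive entropy, then the normalization of $\rho^{-1}\mu$ is invariant for $f$ and has positive entropy (Abramov, 1959; Totoki, 1966).

We also use two standard information inequalities (Polyanskiy and Wu, 2025). Let $G$ be a standard Gaussian vector independent of $(U,W)$. Let $E$ be a function of $(U,W)$ with at most $L$ values, and let $\hat U$ be a function of $(W,E)$. The chain rule and the Gaussian channel bound give
$$I(U;U+\sigma G\mid W)\le\log L+\frac{\mathbb E|U-\hat U|^2}{2\sigma^2}.\tag{4}$$
If $U'$ has the law of $U$ and is independent of $W$, then every bounded $\psi$ satisfies the Donsker–Varadhan inequality
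$$I(U;W)\ge\mathbb E\,\psi(U,W)-\log\mathbb E\,e^{\psi(U',W)}.\tag{5}$$

The last tool is a standard consequence of Yomdin's theory.

**Lemma 1 (Covering of nearby orbits).** Let $A$ be a time-$t$ map of a compactly supported smooth vector field on $\mathbb R^d$, and let $\eta>0$. There are $\beta,C>0$ such that, for all $u\in\mathbb R^d$, $m\in\mathbb N$, and $0<r\le1$, the orbits $(A^kw)_{k=0}^m$ with $\max_k|A^kw-A^ku|\le\beta$ can be covered by $Ce^{\eta m}r^{-d}$ sets of diameter at most $r$ in the metric $\max_k|\cdot|$.

*Proof.* We use the Yomdin–Gromov lemma (Yomdin, 1987; Gromov, 1987; Burguet, 2008). If the derivatives of order $s$ of a map $P:(0,1)^d\to\mathbb R^d$ are bounded by $L\ge1$, then $\{|P|\le1\}$ is covered by the images of at most $C(s,d)L^{d/s}$ maps $\psi:(0,1)^d\to(0,1)^d$ such that the derivatives of orders $1,\dots,s$ of $\psi$ and $P\circ\psi$ have norm at most one.

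Let $L_0\ge1$ bound $\|DA\|$, fix integers $s,p$, and put
$$P_k(w)=\beta^{-1}\big(A^p(A^{pk}u+\beta w)-A^{p(k+1)}u\big).$$
For small $\beta$, the derivatives of orders $1,\dots,s$ of every $P_k$ are bounded by $L_0^p$.

Start with finitely many affine charts covering the unit ball, and apply the Yomdin–Gromov lemma successively to $P_k\circ\cdots\circ P_0\circ\psi$. Each step multiplies the number of charts by at most $C'(s,d)L_0^{pd/s}$. All earlier compositions remain 1-Lipschitz on the new charts.

Choose $s$ and then $p$ so that this factor is at most $e^{\eta p}$. We obtain $Ce^{\eta m}$ charts on which every $A^k$, $k\le m$, is $C$-Lipschitz. Subdividing their domains into cubes of side $r/C$ proves the claim. ∎

### A.2 Proof of Theorem 1

The idea is to sample the system and its lifted model with two separate clocks, neither of which depends on the time change $a$. We record the samples with accuracy $e^{-\ell}$ and resample the middle third of the record many times. Lemma 1 shows that all these records together contain $O(\ell)$ information about $a$, with a constant independent of their number. The Hölder condition forces the clocks to agree at both ends, so that a fixed fraction of the records each impose a new linear constraint on $a$, worth a fixed multiple of $\ell$. These two estimates contradict each other.

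**Step 1 (Reduction to closed sets).** It suffices to treat scalar outputs. After appending the coefficients of a polynomial field to its state as constant variables, only countably many fields $F$ remain. Fix one of them, on $\mathbb R^N$. Fix also a compact set $K$ from a countable exhaustion of $\mathcal X$, and $R,R'\in\mathbb N$. Multiply $f$ and $F$ by fixed compactly supported cutoffs that equal one near $K$ and $B_R$, respectively.

Let $\mathcal B$ be the set of $f$ for which there are $g,\pi\in\mathcal H_R$ and a $(\varphi_t\times\Phi_t)$-invariant probability measure $\nu$ on $K\times B_R$ such that:

- (a) $g(x)=\pi(z)$ on $\operatorname{supp}\nu$;
- (b) the cut-off field $f$ is $R$-Lipschitz, and the $x$-marginal of $\nu$ has entropy at least $1/R$;
- (c) $\nu(v\ge1/R')\ge1-1/(2nR^2)$, where $v(z)=\max_{0\le s\le R'}|\pi(\Phi_sz)-\pi(z)|$.

Suppose that $f$ has a Hölder lifted model in which $g$ is not constant on the support of a chaotic measure $\mu$. Take a measure on $\Gamma$ with marginal $\mu$ and average it along the flow. A limit $\nu$ of these averages is invariant and still has marginal $\mu$. Conditions (a) and (b) hold for suitable $K$ and $R$. Since $\mu$-almost every forward orbit is dense in $\operatorname{supp}\mu$, condition (c) holds for large $R'$. Thus $f$ lies in one of the countably many sets $\mathcal B$. Let $\mathcal R$ be the complement of their union.

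The triples $(g,\pi,\nu)$ range over a compact metric space. Invariance and (a)–(c) are closed conditions on $(f,g,\pi,\nu)$, where (b) uses (E1). Hence $\mathcal B$ is closed. It remains to show, for every $f$ and every admissible $\lambda$, that
$$p_0:=\mathbb P(f/\rho_a\in\mathcal B)=0 .$$
This is the almost sure statement. Taking $\lambda$ small, it also shows that $\mathcal B$ has no interior point.

**Step 2 (Two clocks).** Suppose that $p_0>0$, and condition $a$ on this event from now on. Write $\varphi$ for the flow of $f$ and $\varphi^a$ for that of $f/\rho_a$. By closedness and compactness, we can choose $(g_a,\pi_a,\nu_a)$ satisfying (a)–(c) as a Borel function of $a$.

Condition $\nu_a$ on the invariant set of points whose orbit meets $\{v\ge1/R'\}$. By (c) and (E2), the discarded part contributes at most $nR/(2nR^2)=1/(2R)$ to the entropy of the $x$-marginal. This entropy therefore stays positive. The normalization of $\rho_a^{-1}\nu_a$ is invariant under
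$$\dot x=f(x),\qquad\dot w=\rho_a(x)F(w),$$
and its $x$-marginal $\mu_a$ has positive entropy for $\varphi$ by (E3).

Let $\delta\in(0,1/2]$, to be fixed in Step 3. Given $a$, draw $(x_0,w_0)$ from this invariant measure, and let $(x_k,w_k)$ be the state at time $k\delta$, for $k\in\mathbb Z$. Then $w_{k+1}=\Phi_{\Delta_a(x_k)}w_k$, where
$$\Delta_a(x)=\int_0^\delta\rho_a(\varphi_sx)\,ds\in[\delta/2,3\delta/2].$$
Draw $\theta_0$ independently and uniformly from $[0,2\delta)$. Define $\theta_k\in[0,2\delta)$ and $b_k\in\{0,1\}$ by
$$\theta_{k+1}=\theta_k+\Delta_a(x_k)-2\delta b_k .\tag{6}$$
Put $z_k=\Phi_{-\theta_k}w_k$ and $u_k=(x_k,z_k)\in K\times B_R\subset\mathbb R^d$, where $d=n+N$.

Given $a$, the whole process is stationary, because (6) is a rotation in $\theta$. Moreover,
$$x_{k+1}=\varphi_\delta x_k,\qquad z_{k+1}=(\Phi_{2\delta})^{b_k}z_k ,\tag{7}$$
and the two maps in (7) do not depend on $a$.

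**Step 3 (The output determines the clock offset).** Put $\alpha=1/R$. Call $k$ *active* if $v(w_k)\ge1/(2R')$. The function $v$ is Hölder along orbits, uniformly in $a$. For small $\delta$, therefore, almost surely some $k$ is active. By stationarity, an interval of length $m$ contains an active time with probability tending to one as $m\to\infty$.

Consider two realizations with the same $a$, and let $k$ be active for the first. We claim that, for small $\delta$ and all $\xi\in(0,1]$,
$$|u_k-u_k'|\le\xi\quad\Longrightarrow\quad|\theta_k-\theta_k'|\le C\xi^\alpha .\tag{8}$$
Let $t=\theta_k'-\theta_k\ne0$. Then $|\Phi_tw_k-w_k'|\le C\xi$. Put $y(s)=\pi_a(\Phi_sw_k)=g_a(\varphi^a_sx_k)$. For $|s|\le R'+1$, condition (a) for both realizations gives
$$|y(s+t)-y(s)|\le|\pi_a(\Phi_s\Phi_tw_k)-\pi_a(\Phi_sw'_k)|+|g_a(\varphi^a_sx'_k)-g_a(\varphi^a_sx_k)|\le C\xi^\alpha .$$
Any $s\in[0,R']$ is reached from $0$ by at most $R'/|t|$ steps of length $|t|$ and one shorter step. Hence
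$$\frac1{2R'}\le v(w_k)\le\frac{CR'\xi^\alpha}{|t|}+C(2\delta)^\alpha ,$$
with $C$ independent of $\delta$. Fix $\delta$ such that the last term is at most $1/(4R')$. This proves (8).

**Step 4 (Information in a noisy record).** Below, $J$ is an integer interval of length $m$, and a subscript $J$ denotes the corresponding block of a sequence.

Since each $\mu_a$ has positive entropy, monotone convergence gives a finite partition of $K$ whose entropy rate under $\varphi_\delta$, averaged over $a$, is some $2h>0$. Let $P_k$ be the cell containing $x_k$. Let $V_k$ be $x_k$ plus independent Gaussian noise of variance $\sigma^2$ in each coordinate. Approximating the cells by disjoint compact sets and using Fano's inequality, we can fix $\sigma>0$ with $H(P_0\mid V_0)\le h$. Then
$$I(x_J;V_J\mid a)\ge H(P_J\mid a)-mH(P_0\mid V_0)\ge hm .\tag{9}$$

For a large integer $\ell$, let $\varepsilon=e^{-\ell}<\sigma$ and define the *record*
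$$Y_k=(u_k+\varepsilon G_k,\ b_k),$$
where the $G_k$ are independent standard Gaussian vectors. We realize $V_k$ by adding further noise to the $x$-part of $Y_k$.

Given $\eta>0$, apply Lemma 1 with $\eta/2$ to both maps in (7). Partition $K\times B_R$ into finitely many cells of diameter at most the smaller $\beta$. Let $Q_k$ consist of $b_k$ and the cell containing $u_k$. By (7), the blocks $u_J$ compatible with one value of $Q_J$ can be covered by $Ce^{\eta m}(\sqrt m/\varepsilon)^d$ sets of Euclidean diameter at most $\varepsilon$. Thus (4) gives
$$I(u_J;Y_J\mid Q_J)\le d\ell+\eta m+O(\log m).\tag{10}$$
By data processing, the same bound holds for $I(W;Y_J\mid Q_J)$ whenever $W$ depends only on $a$, the noiseless process, and the noise outside $J$.

The process $Q$ does not depend on $\ell$. By (E2), $H(Q_J)/m$ and $H(Q_J\mid a)/m$ have the same limit, so $I(a;Q_J)=o(m)$. Consequently,
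$$\iota(m):=I(a;Y_J)\le d\ell+\eta m+o(m).\tag{11}$$

Let "mid" denote $[0,m)$, and let "out" denote $[-m,0)\cup[m,2m)$. Then
$$I(Q_{\rm mid};Q_{\rm out}\mid a)\le3H(Q_{[0,m)}\mid a)-H(Q_{[0,3m)}\mid a)=o(m).$$
Replacing $Q$ by $Y$ on one block increases this mutual information by at most the bound in (10). Doing so on all three blocks gives
$$I(Y_{\rm mid};Y_{\rm out}\mid a)\le3(d\ell+\eta m)+o(m).$$
Since $V_{\rm mid}$ is a degraded version of $Y_{\rm mid}$, it follows from (9) that
$$I(x_{\rm mid};V_{\rm mid}\mid a,Y_{\rm out})=I(x_{\rm mid};V_{\rm mid}\mid a)-I(V_{\rm mid};Y_{\rm out}\mid a)\ge hm-3(d\ell+\eta m)-o(m).\tag{12}$$
The terms $o(m)$ in (11) and (12) depend on $\eta$ but not on $\ell$.

**Step 5 (Resampling and the upper bound).** Fix, in this order,
$$c=\frac{h\sigma^2}{2(\operatorname{diam}K)^2},\qquad M>\frac{6(d+2)}{c\alpha},\qquad K_0\ge\frac{24d}{h},\qquad\eta=\min\Big\{\frac h{24},\frac1{3^{M+1}K_0}\Big\},$$
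with $M$ and $K_0$ integers. From now on only $\ell$ varies, and $\ell\to\infty$.

The function $\iota$ is nonnegative and nondecreasing. By (11), $\iota(3^{M+1}K_0\ell)\le(d+2)\ell$ for large $\ell$. Hence some $m=3^iK_0\ell$ with $0\le i\le M$ satisfies
$$\iota(3m)-\iota(m)\le\frac{(d+2)\ell}{M+1}.$$
Fix this $m$, which is of order $\ell$. The right side of (12) is then at least $hm/2$.

Conditionally on $(a,Y_{\rm out})$, draw $M+1$ independent copies of the whole process, marked by superscripts $i=0,\dots,M$. Each copy, together with $(a,Y_{\rm out})$, has the original law. Let
$$\mathcal D=(Y_{\rm out},Y^0_{\rm mid},\dots,Y^M_{\rm mid}).$$
We have $I(a;Y_{\rm mid}\mid Y_{\rm out})\le\iota(3m)-\iota(m)$. Conditional independence therefore gives
$$I(a;\mathcal D)\le I(a;Y_{\rm out})+(M+1)\,I(a;Y_{\rm mid}\mid Y_{\rm out})\le2(d+2)\ell .\tag{13}$$

**Step 6 (The copies visit new places).** Let $L_0\ge1$ be a Lipschitz constant of $\varphi_\delta$, and put
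$$T=\lceil(16/h)\log m\rceil,\qquad r=m^{-1-(16/h)\log L_0}.$$
Call $i\ge1$ *new* if some $x^i_k$, $0\le k<m$, is at distance more than $2r$ from all the curves $\{\varphi_sx_0^{i'}:0\le s\le m\delta\}$ with $i'<i$. We show that
$$\mathbb P(i\text{ is new})\ge c .\tag{14}$$

Let $W$ consist of $a$, $Y_{\rm out}$, and the copies before $i$. By conditional independence and (12),
$$I(x^i_{\rm mid};V^i_{\rm mid}\mid W)\ge hm/2 .$$

To bound this quantity from above, mark the earlier curves at time spacing $1/m$. There are at most $M(m^2+1)$ marks. Let $E$ state whether $i$ is new. If it is not, let $E$ also give, for each multiple $k$ of $T$ in $[0,m)$, the index of a mark $q$ such that $|x_k^i-\varphi_sq|\le2r$ for some $|s|\le1/m$. The logarithm of the number of values of $E$ is at most
$$1+(m/T+1)\log\big(M(m^2+1)\big)=hm/8+o(m).$$

If $i$ is not new, the estimate $\hat x_{k+t}=\varphi_{t\delta}q$, for $0\le t<T$, has error at most $2rL_0^T+C/m=o(1)$. If $i$ is new, estimate every $x_k^i$ by one fixed point of $K$. Inequality (4) now gives
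$$\frac{hm}2\le\frac{hm}8+o(m)+\frac{m(\operatorname{diam}K)^2}{2\sigma^2}\,\mathbb P(i\text{ is new}),$$
which implies (14) for large $\ell$.

**Step 7 (The lower bound).** Let $\bar x_k^i$ be the $x$-part of $Y_k^i$. The data $\mathcal D$ determine the affine functions
$$L^i(a')=\sum_{k=0}^{m-1}\big(\Delta_{a'}(\bar x_k^i)-2\delta b_k^i\big).$$

With probability $1-o(1)$, all noise vectors $\varepsilon G_k^i$ with $-m\le k<2m$ have norm at most $\varepsilon^{1/2}$, and copy $0$ has active times $k_-\in[-m,0)$ and $k_+\in[m,2m)$. Call this the *good event*.

On the good event, $|u_k^i-u_k^0|\le2\varepsilon^{1/2}$ and $b_k^i=b_k^0$ on both outer blocks. By (8), $|\theta^i_{k_\pm}-\theta^0_{k_\pm}|\le C\varepsilon^{\alpha/2}$. Sum (6) over $k_-\le k<k_+$ for copies $i$ and $0$, and subtract. The outer terms cancel up to $Cm\varepsilon^{1/2}$, and replacing $x$ by $\bar x$ in the middle block costs the same amount. Hence
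$$|L^i(a)-L^0(a)|\le\tau:=\varepsilon^{\alpha/3},\qquad i=1,\dots,M.\tag{15}$$

Let $S$ be the set of $i\ge1$ for which some $\bar x_k^i$, $0\le k<m$, is at distance more than $r$ from all arcs $\varphi_{[0,\delta]}(\bar x_{k'}^{i'})$ with $i'<i$ and $0\le k'<m$. This set is determined by $\mathcal D$. On the good event it contains every new index, so $\mathbb E|S|\ge cM-o(1)$ by (14).

Let $j$ be the least integer with $3\sqrt n\,2^{-j}\le r$, so that $j=O(\log\ell)$. For $i\in S$, choose a point $\bar x_k^i$ as in the definition of $S$, and let $q_i\in\mathbb Z^n$ be nearest to $2^j\bar x_k^i$. The bump $\chi(2^jx-q_i)$ equals one within distance $2^{-j-1}$ of this point. It vanishes on the arcs of all earlier copies, including copy $0$.

The derivative of $L^{i'}-L^0$ with respect to $a'_{j,q_i}$ is therefore zero for $i'<i$. For $i'=i$, it is at least
$$\kappa:=\lambda2^{-j^2}\min\big\{\delta,\ 2^{-j-1}/\sup|f|\big\}=e^{-O(\log^2\ell)} .$$
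In particular, the $q_i$ are distinct, and the matrix of these derivatives over $i,i'\in S$ is triangular with determinant at least $\kappa^{|S|}$.

Let $a'$ have the law of $a$ and be independent of $\mathcal D$. Its density with respect to the uniform product measure is at most $1/p_0$. Integrating first over the coordinates $a'_{j,q_i}$ gives
$$\mathbb P\big(a'\text{ satisfies (15)}\mid\mathcal D\big)\le p_0^{-1}(\tau/\kappa)^{|S|}.$$
Apply (5) with $\psi(a',\mathcal D)=|S|\log(\kappa/\tau)$ if $a'$ satisfies (15), and $\psi=0$ otherwise. Then $\mathbb E\,e^{\psi(a',\mathcal D)}\le1+1/p_0$, and so
$$I(a;\mathcal D)\ge\big(cM-o(1)\big)\Big(\frac{\alpha\ell}3-O(\log^2\ell)\Big)-\log(1+1/p_0).$$
Comparing with (13) as $\ell\to\infty$ gives $cM\alpha/3\le2(d+2)$. This contradicts the choice of $M$, so $p_0=0$. ∎

### A.3 Proof of Corollary 2

If either claim fails, there is a sequence of models whose losses tend to zero, with horizons $T\to\infty$ in case (ii). Pass to a subsequence with fixed dimension along which the coefficients and the functions converge. The limits still satisfy the variance bounds.

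(i) By invariance of $\mu$, the $L^2(\mu)$ norm of
$$\Psi\circ\varphi_t-\Psi-\int_0^tF\circ\Psi\circ\varphi_s\,ds$$
is at most $t$ times the square root of the loss. For the limit $(\Psi,F)$, this expression therefore vanishes on $\operatorname{supp}\mu$ for every $t\ge0$. Thus $\Psi$ is a nonconstant Hölder encoder on $\operatorname{supp}\mu$, contradicting Corollary 1.

(ii) The empirical measures of $(x(t),z(t))$ on $[0,T]$ have a limit point $\nu$. It is invariant under the limiting pair of flows, has marginal $\mu$, and satisfies $\int|g(x)-\pi(z)|^2d\nu=0$. Then $\Gamma=\operatorname{supp}\nu$ defines a Hölder lifted model of a nonconstant output on $\operatorname{supp}\mu$, contradicting Theorem 1. ∎

### A.4 Proof of Proposition 1

**Step 1 (A symbolic model).** Smooth diffeomorphisms of compact manifolds are asymptotically entropy expansive (Buzzi, 1997), and so are their subsystems. Every such system is a factor of a two-sided subshift on a finite alphabet (Boyle et al., 2002). Hence there are a subshift $(\Sigma,\varsigma)$ and a continuous surjection $\pi_0:\Sigma\to\Lambda$ with $\pi_0\circ\varsigma=\varphi_1\circ\pi_0$.

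**Step 2 (An explicit symbolic model for basic sets).** Hyperbolicity gives the following property (Bowen, 1973). For every $t_0>0$ there are $\beta,\gamma,C>0$ such that, if $y,y'\in\Lambda$ satisfy $|\varphi_ky-\varphi_ky'|\le\beta$ for all integers $|k|\le L$, then
$$|y'-\varphi_ty|\le Ce^{-\gamma L}\quad\text{for some }|t|\le t_0 .\tag{16}$$
Since $\Lambda$ has no equilibria, we can take $t_0$ so small that $|\varphi_ty-y|\ge|t|/C$ on $\Lambda$ for $|t|\le t_0$.

Choose integers $e_j$ with $2j^2\le2^{e_j}<4j^2$. Since $\sum_j2^{-e_j}<1$, Kraft's inequality gives pairwise disjoint residue classes $Z_j\subset\mathbb Z$ modulo $2^{e_j}$. Rescale so that $\Lambda\subset[0,1)^n$. Encode $x\in\Lambda$ by a sequence $\omega(x)$ with three tracks.

1. At position $k$, write the cell containing $\varphi_kx$ in a fixed finite partition of diameter at most $\beta$.
2. At position $k\ne0$, write the parity of the 2-adic valuation of $k$.
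3. For each large $j$ and each multiple $k$ of $2^j$, use the positions $Z_j\cap[k,k+2^j)$ to write the first $\lfloor2^{j-e_j}/n\rfloor$ binary digits of every coordinate of $\varphi_kx$.

Unused positions contain zero. Suppose that $\varsigma^s\omega(x)$ and $\varsigma^{s'}\omega(x')$ agree on $[-L,L]$, where $L=K_12^j$ and $K_1\ge4$ is a large constant.

First, $s\equiv s'\pmod{2^j}$. Otherwise $s-s'$ has valuation $v<j$. For some $|i|\le2^{v+2}$, the number $s+i$ has valuation $v+1$, and then $s'+i$ has valuation $v$. The second tracks would differ.

Put $y=\varphi_sx$ and $y'=\varphi_{s'}x'$. By the third track, some $k\in(-2^j,0]$ satisfies $|\varphi_ky-\varphi_ky'|\le Ce^{-c2^j/j^2}$, for a constant $c>0$. By the first track, (16) holds. If $K_1$ is large, Lipschitz continuity then gives $|\varphi_ky'-\varphi_{k+t}y|\le Ce^{-2^j}$. It follows that $|t|\le Ce^{-c2^j/j^2}$, and hence
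$$|y-y'|\le Ce^{-c'L/\log^2L}.\tag{17}$$
Thus $\varsigma^s\omega(x)\mapsto\varphi_sx$ is well defined and uniformly continuous. It extends to a factor map $\pi_0$ on the closure $\Sigma$ of these sequences, and the extension satisfies (17).

**Step 3 (Polynomial realization).** For suitable parameters, the periodically forced Duffing equation has a transverse homoclinic orbit. Some iterate of its period map then has a compact invariant set conjugate to the full shift on any prescribed finite alphabet (Guckenheimer and Holmes, 1983, Sections 4.5 and 5.3). Identify $\Sigma$ with a subset of this set.

Rescale time so that this iterate takes time one. The forcing is then a polynomial in $(\cos2\pi t,\sin2\pi t)$. Adding these two variables gives a polynomial system on $\mathbb R^4$. The formula $\pi(\Phi_tw)=\varphi_t\pi_0(w)$, for $w\in\Sigma$, defines a continuous decoder.

Two points of its domain at small distance $r$ can be written as $\Phi_tw$ and $\Phi_{t'}w'$, with $t,t'$ bounded and $|t-t'|+|w-w'|\le Cr$. Since $\Phi_{\pm1}$ are Lipschitz on this domain, the symbols of $w$ and $w'$ agree on $[-L,L]$ with $L\ge\log(1/r)/C$. For basic sets, (17) gives the stated modulus. ∎

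### A.5 Proof of Theorem 2

**Step 1 (Reduction).** Fix a dimension $\tilde n$ and the positions of the nonzero coefficients of $F$. There are countably many choices. Appending these coefficients to the state gives one field, again called $F$, on $\mathbb R^N$, where $N$ is the size. Suppose that $N<M$.

Write $T_i(b)=\oint_{O_i}\rho_b$. Restrict $b$ to a compact convex set on which $b\mapsto(T_i(b))_i$ is bi-Lipschitz. Countably many such sets cover $U$.

Since $\Lambda$ has no equilibria, an injective encoder satisfies $F\circ\Psi\ne0$ on $\Lambda$. It therefore suffices to fix $R$ and show that the following set is null: the set of $b$ for which $f/\rho_b$ has an encoder $\Psi_b$ with components in $\mathcal H_R$ and $|F\circ\Psi_b|\ge1/R$. Cut off $F$ outside a ball containing the ranges of these encoders.

**Step 2 (One orbit that measures all periods).** A basic set is a finite-to-one Hölder image of a suspension over an irreducible subshift of finite type (Bowen, 1973). Concatenate $O(\ell)$ repetitions of a code of each $O_i$, using connecting words of bounded length. This gives $x_\ell\in\Lambda$ and times $t_i\in[0,C\ell]$ with
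$$\operatorname{dist}(\varphi_{t_i}x_\ell,O_i)\le e^{-\ell},\qquad i=1,\dots,M .$$

The trajectory of $f/\rho_b$ from $x_\ell$ is $\varphi_{s_b(t)}x_\ell$, where $\int_0^{s_b(t)}\rho_b(\varphi_sx_\ell)\,ds=t$. Hence
$$|s_b(t)-s_{b'}(t)|\le Ct\,|b-b'| .\tag{18}$$
Choose $m=C_1\ell$ larger than every $s_b^{-1}(t_i)+T_i(b')$. Put $z^b(t)=\Psi_b(\varphi_{s_b(t)}x_\ell)$.

**Step 3 (Counting).** Apply Lemma 1 to $\Phi_1$ with $\eta=1/(2RC_1)$. By compactness of $\mathcal H_R$, split the parameter set into finitely many pieces on which $\sup_\Lambda|\Psi_b-\Psi_{b'}|\le\beta/2$. Subdivide further by $O(\ell^M)$ cubes of side $c_1/\ell$. If $c_1$ is small, (18) shows that the trajectories $z^b$ from one resulting piece stay within $\beta$ of each other on $[0,m]$.

Put $\varepsilon=e^{-\ell/R}$. By Lemma 1, each piece splits into $Ce^{\eta m}\varepsilon^{-N}$ classes whose trajectories agree up to $C\varepsilon$ on $[0,m]$.

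Let $b,b'$ lie in one class, and let $t=s_b^{-1}(t_i)$. By (18), both underlying trajectories are within $Ce^{-\ell}$ of $O_i$ at time $t$. Hölder continuity gives
$$|z^b(t+T_i(b))-z^b(t)|\le C\varepsilon,\qquad|z^{b'}(t+T_i(b'))-z^{b'}(t)|\le C\varepsilon .$$
Therefore $|z^b(t+T_i(b))-z^b(t+T_i(b'))|\le C\varepsilon$. The two periods differ by $O(1/\ell)$, and $z^b$ has speed at least $1/R$ and bounded acceleration. Thus $|T_i(b)-T_i(b')|\le C\varepsilon$ for all $i$, and so $|b-b'|\le C\varepsilon$.

The outer measure of the parameter set is consequently at most
$$C\ell^Me^{\eta m}\varepsilon^{M-N}\le C\ell^Me^{-\ell/(2R)},$$
which tends to zero. This proves (i).

**Step 4 (Polynomial and analytic examples).** Choose distinct periodic orbits $O_1,O_2,\dots$ in $\Lambda$. The functionals $\oint_{O_i}$ are linearly independent on polynomials. From any family spanning $\mathbb R[x]$, we can therefore choose $p_1,p_2,\dots$ inductively so that every matrix $(\oint_{O_i}p_j)_{i,j\le M}$ is nonsingular.

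For (ii), take the $p_j$ to be monomials, and put $p=1+\sum_{j\le M}b_jp_j$ and $\rho_b=1/p$. Part (i) applies near $b=0$ and gives the lower bound for almost every small $b$. The identity encoder gives the upper bound.

For (iii), take the $p_j$ to be squares of polynomials. Scale them so that $|p_j|\le\lambda2^{-j}$ on the complex ball of radius $j$. For $b\in[0,1]^{\mathbb N}$, the function $\rho_b=1+\sum_jb_jp_j$ is entire and at least one on $\mathbb R^n$, and it tends to one as $\lambda\to0$.

For fixed $F$ on $\mathbb R^N$ and fixed $R$, the set of $b$ admitting an encoder as in Step 1 is closed, by compactness of $\mathcal H_R$. By Steps 2 and 3, each of its sections in the first $N+1$ coordinates is null. Fubini's theorem shows that the set is null for the uniform product measure. A countable union over $F$ and $R$ completes the proof. ∎
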